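# Relaxing switching constraints by a single inequality: constructions and a sharp degree bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Mehlitz, and Steck relax $q$ switching constraints by $4q$ piecewise quadratic inequalities and obtain M-stationary limits under MPSC-NNAMCQ. We show that one polynomial inequality of degree $4q$ does the same. Under that condition, its surrogate problems locally satisfy MFCQ except at biactive points of the original feasible set. For $q\ge2$, a variant of degree $8q-8$ also satisfies Guignard's condition at these points under MPSC-LICQ. We then prove that $4q$ is the least possible degree in two classes of nested polynomial relaxations with a strictly feasible point on every branch. The first consists of single inequalities whose local minimizers have M-stationary limits for all affine switching functions. The second consists of systems of any size, with degrees added up, which have the convergence and MFCQ properties above. For W-stationary limits under MPSC-MFCQ, degree four suffices for every $q$. Finally, we observe that the two conjectures of Kanzow, Mehlitz, and Steck concern an infeasible system, and we prove both for a corrected one.

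**MSC:** 65K05, 90C30, 90C33, 14P10.

## 1 Introduction

We study *mathematical programs with switching constraints*,

$$
f(x)\to\min,\qquad g(x)\le 0,\quad h(x)=0,\quad G_l(x)H_l(x)=0\quad(l\in\mathcal Q), \tag{MPSC}
$$

where $\mathcal Q:=\{1,\dots,q\}$ and the mappings $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$, $h\colon\mathbb R^n\to\mathbb R^p$, and $G,H\colon\mathbb R^n\to\mathbb R^q$ are continuously differentiable. Such programs model mutually exclusive controls and logical alternatives. Their stationarity theory is developed in [9, 10, 13].

Kanzow, Mehlitz, and Steck [6] transferred several relaxation methods from complementarity constraints to (MPSC). Their version of the Kanzow–Schwartz scheme [7] describes the sets $\min(|G_l|,|H_l|)\le t$ by $4q$ inequalities. Its KKT points have M-stationary limits under MPSC-NNAMCQ, and its surrogate problems locally satisfy Guignard's constraint qualification (GCQ) under MPSC-LICQ [6, Theorems 3.6 and 3.8]. Their version of Scholtes' scheme [12] guarantees only W-stationarity, but it needs half as many inequalities, which they count as a considerable advantage. They also propose a polynomial scheme modelled on Kadrani, Dussault, and Benchakroun [5]. They conjecture that it has M-stationary limits and satisfies GCQ, and object that its feasible set nearly falls apart.

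This comparison raises two questions. How many inequalities does M-stationarity require, and what does it cost to make them polynomial? Our answers are as follows.

1. The single inequality
$$
\sum_{l\in\mathcal Q}G_l(x)^2H_l(x)^2\ \le\ t\prod_{l\in\mathcal Q}\bigl(G_l(x)^2+H_l(x)^2\bigr)^2 \tag{1}
$$
yields M-stationary limits under MPSC-NNAMCQ. Under the same condition, and for small $t$, every nearby local minimizer of the surrogate problem is a KKT point or a local minimizer of (MPSC). The scheme of [6] lacks the second property. A variant of (1) also satisfies GCQ under MPSC-LICQ.

2. The degree $4q$ of (1) cannot be lowered among the schemes of Definition 2.3 which satisfy either alternative of Assumption 4.1. If such a scheme has bounded degree, then no biactive point is strictly feasible for small $t$. Thus, within these classes, a bottleneck between the branches is unavoidable.

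3. Without the restriction to polynomials, one $C^\infty$ inequality has both properties proved in [6] and holds strictly on the whole original feasible set.

4. The system in [6, Conjectures 4.5 and 4.6] is infeasible for every $t>0$. Both conjectures hold for a natural correction.

Several ingredients have precursors for complementarity constraints; see [4] for a survey of the classical schemes. Aggregating Scholtes' inequalities into one is studied by Ralph and Wright [11]. Relaxed sets which narrow to a point at the origin and give M-stationary limits appear in the butterfly method of Dussault, Haddou, and Migot [3], which treats each pair separately. Lämmel and Shikhman [8] regularize by disjunctive constraints and give an example where the Kanzow–Schwartz problems have no KKT points. One step of our lower bound is a deformation argument of the kind used in Shikhman's Morse theory for (MPSC) [13]. We are not aware of an earlier bound on the degree of a relaxation scheme.

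Section 2 fixes the terminology. Section 3 analyzes (1) and its variant, and Section 4 proves the lower bound. Section 5 treats three other schemes, including the conjectured one. Section 6 states what remains open.

## 2 Notation and preliminaries

### 2.1 Basic notation

Norms are Euclidean. LICQ and MFCQ denote the linear independence and Mangasarian–Fromovitz constraint qualifications. GCQ means that the tangent cone and the linearization cone have the same polar. Every local minimizer of a smooth nonlinear program is a Fritz John point, and a Fritz John point satisfying MFCQ is a KKT point.

We use the following facts from real algebraic geometry [2]. Semialgebraic sets have finitely many connected components, and their images under polynomial maps are semialgebraic. Coprime polynomials in two variables have finitely many common zeros. A squarefree polynomial in two variables has finitely many zeros at which its gradient vanishes. The *order* of a nonzero polynomial at a point is the lowest degree occurring in its Taylor expansion there.

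### 2.2 Mathematical programs with switching constraints

Let $X$ be the feasible set of (MPSC), and put $F:=(G,H)$. We write $y=(a,b)\in\mathbb R^q\times\mathbb R^q$ and
$$
C:=\{(a,b)\mid a_lb_l=0\ \ (l\in\mathcal Q)\}.
$$
This set is the union of $2^q$ coordinate subspaces of dimension $q$, called *branches*. A point of $C$ is *biactive* if $a_l=b_l=0$ for some $l$, and $x\in X$ is biactive if $F(x)$ is. For $y=(a,b)\in C$, define the closed cones
$$
\begin{aligned}
\mathcal N_W(y)&:=\{(\mu,\nu)\mid \mu_la_l=\nu_lb_l=0\ \ (l\in\mathcal Q)\},\\
\mathcal N_M(y)&:=\{(\mu,\nu)\in\mathcal N_W(y)\mid \mu_l\nu_l=0\ \ (l\in\mathcal Q)\}.
\end{aligned}
$$
The notions of [6, 10] can be expressed through the system
$$
\begin{gathered}
\lambda_0\nabla f(x)+g'(x)^\top\lambda+h'(x)^\top\rho+F'(x)^\top\eta=0,\\
\lambda_0\ge0,\qquad\lambda\ge0,\qquad\lambda_ig_i(x)=0\quad(i=1,\dots,m).
\end{gathered} \tag{2}
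$$

**Definition 2.1.** Let $\bar x\in X$.

(a) The point $\bar x$ is *M-stationary* if (2) has a solution at $\bar x$ with $\lambda_0=1$ and $\eta\in\mathcal N_M(F(\bar x))$. Using $\mathcal N_W$ instead defines *W-stationarity*.

(b) *MPSC-NNAMCQ* holds at $\bar x$ if (2) has no nonzero solution at $\bar x$ with $\lambda_0=0$ and $\eta\in\mathcal N_M(F(\bar x))$. Using $\mathcal N_W$ instead defines *MPSC-MFCQ*.

(c) *MPSC-LICQ* holds at $\bar x$ if the components of $g,h,G,H$ which vanish at $\bar x$ have linearly independent gradients there.

MPSC-LICQ implies MPSC-MFCQ, which implies MPSC-NNAMCQ. The next lemma isolates the usual normalization argument, cf. the proof of [6, Theorem 3.6].

**Lemma 2.2.** *Let $x_k\to\bar x\in X$, and let $(\lambda_0^k,\lambda^k,\rho^k,\eta^k)\ne0$ solve (2) at $x_k$. Suppose that*
$$
\operatorname{dist}\bigl(\eta^k,\mathcal N_M(F(\bar x))\bigr)\le\varepsilon_k\|\eta^k\|,\qquad\varepsilon_k\to0.
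$$
*If MPSC-NNAMCQ holds at $\bar x$, then $\lambda_0^k>0$ for all large $k$, and $\bar x$ is M-stationary. The same is true with $\mathcal N_W$, MPSC-MFCQ, and W-stationarity.*

*Proof.* Scale the multiplier vectors to unit length. Each accumulation point is a nonzero solution of (2) at $\bar x$ whose last component lies in the respective cone. Its first component is positive by the constraint qualification. Both claims follow. ∎

### 2.3 Relaxation schemes

**Definition 2.3.** A *scheme* with $N$ inequalities is a family of continuously differentiable maps $\Psi_t\colon\mathbb R^{2q}\to\mathbb R^N$, $t>0$, such that the sets $D(t):=\{y\mid\Psi_t(y)\le0\}$ have the following properties:

- (R1) $D(t_1)\subset D(t_2)$ whenever $t_1\le t_2$;
- (R2) $\bigcap_{t>0}D(t)=C$;
- (R3) for each $t$, every branch contains a point at which all components of $\Psi_t$ are negative.

The scheme is *polynomial* if all components are polynomials in $y$. In that case, $\deg\Psi_t$ is the sum of their degrees.

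No continuity in $t$ is required. Conditions (R1) and (R2) correspond to (P2) and (P3) of [6, Lemma 3.4]. Condition (R3) rules out mere restatements of the switching constraints, such as $\sum_l a_l^2b_l^2\le0$.

The surrogate problem of a scheme is
$$
f(x)\to\min,\qquad g(x)\le0,\quad h(x)=0,\quad\Psi_t(F(x))\le0. \tag{P$(t)$}
$$
Its feasible set is denoted by $X(t)$. A *limit of KKT points* is the limit of a sequence of KKT points $x_k$ of $\mathrm P(t_k)$ with $t_k\downarrow0$. Limits of local minimizers are defined in the same way. By (R1) and (R2), such limits belong to $X$. For the same reason, if $K$ is compact, then every neighborhood of $X\cap K$ contains $X(t)\cap K$ for all small $t$.

## 3 A relaxation by one polynomial and its convergence properties

### 3.1 On the relaxation scheme

Put
$$
\pi_l:=a_lb_l,\qquad r_l:=(a_l^2+b_l^2)^{1/2},\qquad R:=\prod_{l\in\mathcal Q}r_l^4 .
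$$
In this section, $\Psi_t:=E-tR$, where $E$ is one of the polynomials
$$
\begin{aligned}
E_1&:=\sum_j\pi_j^2,\\
E_2&:=\sum_j\Bigl(\pi_j^2\prod_{l\ne j}r_l^4+\sum_{i\ne j}\pi_j^4\prod_{l\ne i,j}r_l^4+\pi_j^{4q-4}\Bigr)\qquad(q\ge2).
\end{aligned}
$$
The first choice is (1) and has degree $4q$. The second has degree $8q-8$.

In both cases, $E\ge0$, and $E$ vanishes exactly on $C$. This gives (R1)–(R3). At a point of $C$ which is not biactive, we have $\Psi_t<0$. At a biactive point, the nonnegative functions $E$ and $R$ both vanish, so $\Psi_t=0$ and $\nabla\Psi_t=0$. The following lemma describes the gradient at all remaining zeros of $\Psi_t$.

**Lemma 3.1.** *Let $t_k\downarrow0$ and $y_k=(a^k,b^k)\to\bar y$, where $y_k\notin C$ and $\Psi_{t_k}(y_k)=0$. Then $\nabla\Psi_{t_k}(y_k)\neq0$ for large $k$. If the normalized gradients converge to $(\mu,\nu)$ along a subsequence, then $(\mu,\nu)\in\mathcal N_M(\bar y)$, and for large $k$ in that subsequence,*
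$$
\mu_l\ne0\ \Rightarrow\ \mu_la_l^k>0,\qquad\nu_l\ne0\ \Rightarrow\ \nu_lb_l^k>0. \tag{3}
$$

*Proof.* We suppress the index $k$. Since $tR=E>0$, all $r_l$ are positive. We first show that
$$
\kappa:=\max_{j,l}\frac{|\pi_j|}{r_jr_l}\to0. \tag{4}
$$
For $E_1$, we have $|\pi_j|\le\sqrt t\prod_ir_i^2$, and $\prod_ir_i^2/(r_jr_l)$ stays bounded, also when $j=l$. For $E_2$, dividing $E=tR$ by $R$ gives $\pi_j^2/r_j^4\le t$ and $\pi_j^4/(r_jr_l)^4\le t$ for $l\ne j$. This proves (4).

Each summand of $E$ has the form $T=\pi_j^e\prod_{l\in L}r_l^4$ with an even exponent $e\ge2$. If $\pi_j\ne0$, let $\xi_j$ be the sum of $eT/\pi_j$ over all summands belonging to $j$. Otherwise, let $\xi_j:=0$. Then
$$
\xi_j\pi_j>0\ \text{ whenever }\xi_j\neq0,\qquad 2E\le\sum_j\xi_j\pi_j .
$$
Put $w:=\sum_j\xi_j\nabla\pi_j$. The vectors $\nabla\pi_j$ are orthogonal and have lengths $r_j$. Hence $w\ne0$ and $|\xi_j|r_j\le\|w\|$. Using $tR=E=\sum_TT$, we obtain
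$$
\nabla\Psi_t-w=-4\sum_TT\sum_{l\notin L}\frac{\nabla r_l}{r_l}.
$$
As $\|\nabla r_l\|=1$, it follows that
$$
\|\nabla\Psi_t-w\|\le4E\sum_l\frac1{r_l}\le2\sum_{j,l}|\xi_j|r_j\,\frac{|\pi_j|}{r_jr_l}\le2q^2\kappa\|w\|.
$$
By (4), the gradient is nonzero for large $k$, and
$$
(\mu_l,\nu_l)=\lim\frac{\xi_l\,(b_l,a_l)}{\|w\|}.
$$
Both $\mu_l\bar a_l$ and $\nu_l\bar b_l$ are limits of $\xi_l\pi_l/\|w\|$, which lies between $0$ and $\kappa r_l$. Moreover, $|\mu_l\nu_l|$ is the limit of $\xi_l^2|\pi_l|/\|w\|^2\le\kappa$. Thus $(\mu,\nu)\in\mathcal N_M(\bar y)$.

If $\mu_l\ne0$, then $\xi_lb_l$ eventually has the sign of $\mu_l$, and $\xi_lb_la_l>0$. This gives the first implication in (3). The second is symmetric. ∎

### 3.2 Convergence properties

**Theorem 3.2.** *Let $E\in\{E_1,E_2\}$, and let MPSC-NNAMCQ hold at $\bar x\in X$.*

*(a) If $\bar x$ is a limit of KKT points, then it is M-stationary.*

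*(b) There are $\bar t>0$ and a neighborhood $U$ of $\bar x$ such that, for $t\in(0,\bar t]$, problem $\mathrm P(t)$ satisfies MFCQ at every point of $X(t)\cap U$ other than the biactive points of $X$.*

*Proof.* (a) Let $x_k\to\bar x$ be KKT points of $\mathrm P(t_k)$, and let $\theta_k\ge0$ be the multiplier of the relaxed constraint. Then (2) holds with $\lambda_0^k=1$ and $\eta^k:=\theta_k\nabla\Psi_{t_k}(F(x_k))$. If $\eta^k\ne0$, the constraint is active and $F(x_k)\notin C$. Lemma 3.1 therefore gives the distance estimate needed in Lemma 2.2, which proves the claim.

(b) Otherwise, there are $t_k\downarrow0$ and feasible points $x_k\to\bar x$ of the stated kind at which MFCQ fails. Take nonzero Fritz John multipliers $(0,\lambda^k,\rho^k,\theta_k)$, and define $\eta^k$ as before. If $\theta_k>0$, then the constraint is active, so $F(x_k)\notin C$, and $\eta^k\ne0$ for large $k$ by Lemma 3.1. Hence $(0,\lambda^k,\rho^k,\eta^k)\ne0$ for large $k$. This contradicts Lemma 2.2. ∎

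Since $X\subset X(t)$, a local minimizer of $\mathrm P(t)$ which lies in $X$ is a local minimizer of (MPSC). For $t\le\bar t$, every other local minimizer in $U$ is a KKT point by part (b). The scheme of [6] does not have this property, even under MPSC-MFCQ; see [8] for the corresponding effect with complementarity constraints.

**Example 3.3.** Consider
$$
(x_1-x_2)^2-x_3\to\min,\qquad x_3\le x_1,\quad x_3\le x_2,\quad x_1x_2=0.
$$
MPSC-MFCQ holds at every feasible point, and the origin is the unique minimizer.

By [6, Lemma 3.2], a KKT point of the Kanzow–Schwartz surrogate has multipliers with
$$
\lambda_1+\lambda_2=1,\qquad\mu=\lambda_1-2(x_1-x_2),\qquad\nu=\lambda_2+2(x_1-x_2),\qquad\mu\nu=0.
$$
Thus $\mu+\nu=1$, and by symmetry we may take $(\mu,\nu)=(1,0)$. This requires $x_1=t$ and $|x_2|>t$. Now $\lambda_2=2(x_2-x_1)\ge0$ gives $x_2>x_1$ and $\lambda_2>0$. Therefore $x_3=x_2>x_1$, which is infeasible. So this surrogate has no KKT point for any $t>0$.

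For (1) and $t<1/4$, let $\tau\in(0,1)$ solve $\tau=\sqrt t\,(1+\tau^2)$. The point with $x_2=\tau/(2(1-\tau)^2)$ and $x_1=x_3=\tau x_2$ is a KKT point, and it tends to the origin as $t\downarrow0$.

For affine switching functions, no constraint qualification is needed. The proof uses (3) in the manner of pseudonormality arguments [1].

**Theorem 3.4.** *Let $E\in\{E_1,E_2\}$, let $F$ be affine, and let $m=p=0$. Then every limit of local minimizers is M-stationary.*

*Proof.* Let $x_k\to\bar x$ be local minimizers of $\mathrm P(t_k)$. Suppose first that $x_k\in X$ infinitely often. We may assume that all $F(x_k)$ lie in one branch. Then $x_k$ locally minimizes $f$ on the affine preimage of that branch. Hence $\nabla f(x_k)$ lies in the span of the gradients of the $q$ functions defining this preimage. So does $\nabla f(\bar x)$, which gives M-stationarity.

Otherwise, we may assume $x_k\notin X$ for all $k$. Take Fritz John multipliers, form $\eta^k$ as above, and normalize $(\lambda_0^k,\eta^k)$. By Lemma 3.1, a subsequence converges to a nonzero solution $(\lambda_0,\mu,\nu)$ of (2) at $\bar x$ which satisfies $(\mu,\nu)\in\mathcal N_M(F(\bar x))$ and (3). If $\lambda_0=0$, multiplying (2) by $x_k-\bar x$ gives
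$$
0=\sum_l\bigl(\mu_lG_l(x_k)+\nu_lH_l(x_k)\bigr)>0
$$
for large $k$. Thus $\lambda_0>0$. ∎

The polynomial $E_2$ is designed to give GCQ at the points excluded in Theorem 3.2(b).

**Theorem 3.5.** *Let $E=E_2$, or let $q=1$ and $E=E_1$. Suppose that MPSC-LICQ holds at $\bar x\in X$. Then there are $\bar t>0$ and a neighborhood $U$ of $\bar x$ such that $\mathrm P(t)$ satisfies GCQ throughout $X(t)\cap U$ for each $t\in(0,\bar t]$.*

*Proof.* Take $\bar t$ and $U$ from Theorem 3.2(b), and shrink $U$ so that MPSC-LICQ holds on $X\cap U$. It remains to treat a biactive point $\tilde x\in X\cap U$. The gradient of the relaxed constraint vanishes there, so the linearization cone $\mathcal L$ is determined by $g$ and $h$ alone.

Let $Z$ be the set of indices $l$ with $G_l(\tilde x)=H_l(\tilde x)=0$. For $j\notin Z$, let $c_j$ be the member of $\{G_j,H_j\}$ which vanishes at $\tilde x$. For $\varepsilon\in(0,1]$, let $\mathcal A$ consist of all $d\in\mathcal L$ with
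$$
\begin{aligned}
&(\nabla G_l(\tilde x)\cdot d,\nabla H_l(\tilde x)\cdot d)\in\{(\pm1,0),(0,\pm1)\}&&(l\in Z),\\
&|\nabla c_j(\tilde x)\cdot d|\le\varepsilon&&(j\notin Z).
\end{aligned}
$$
By MPSC-LICQ, the components of $g,h,G,H$ which vanish at $\tilde x$ are part of a local coordinate system. For $d\in\mathcal A$, there is thus a curve $x(\tau)=\tilde x+\tau d+o(\tau)$ along which they are linear in $\tau$. It satisfies the constraints given by $g$ and $h$ for small $\tau>0$.

Along this curve, $\pi_l=0$ and $r_l=\tau$ for $l\in Z$. If $Z=\mathcal Q$, the curve lies in $X$. Otherwise, for $j\notin Z$, the radius $r_j$ stays close to a positive constant and $|\pi_j|\le\varepsilon\tau r_j$. Since $4|Z|\le4q-4$, we get
$$
\frac{E_2}R=\sum_{j\notin Z}\Bigl(\frac{\pi_j^2}{r_j^4}+\sum_{i\ne j}\frac{\pi_j^4}{r_j^4r_i^4}+\frac{\pi_j^{4q-4}}R\Bigr)\le K\varepsilon^2
$$
for small $\tau>0$, where $K$ does not depend on $d$ or $\varepsilon$. Choose $\varepsilon$ with $K\varepsilon^2\le t$. Then $\mathcal A$ is contained in the tangent cone to $X(t)$ at $\tilde x$.

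By linear independence, the convex hull of $\mathcal A$ contains all sufficiently short vectors of $\mathcal L$. Hence $\mathcal A$ and $\mathcal L$ have the same polar. The tangent cone lies between them, so GCQ holds. ∎

## 4 A lower bound on the degree

We now consider an arbitrary polynomial scheme.

**Assumption 4.1.** At least one of the following holds.

**(A)** We have $N=1$. For every instance with $m=p=0$ and affine $F$, all limits of local minimizers are M-stationary.

**(B)** The number $N$ is arbitrary. For every instance with $m=p=0$, affine $f$ and $F$, and MPSC-LICQ throughout $X$, all limits of KKT points are M-stationary. Moreover, each point of $X$ has a neighborhood in which, for all small $t$, MFCQ holds at those $x\in X(t)\setminus X$ with $(G_l(x),H_l(x))\ne0$ for all $l$.

Alternative (A) imposes no regularity on the surrogate problems, but it includes affine instances which violate MPSC-NNAMCQ. The Kanzow–Schwartz sets have the convergence property in (A), by the first argument in the proof of Theorem 3.4 applied to their polyhedral pieces. Both schemes of Section 3 satisfy (A) and (B).

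**Theorem 4.2.** *Let a polynomial scheme satisfy Assumption 4.1. Then*
$$
\deg\Psi_t\ge4q\qquad\text{for all sufficiently small }t .
$$
*More precisely, let $t_k\downarrow0$, let $\deg\Psi_{t_k}$ be bounded, and let $P_k$ be the product of the components of $\Psi_{t_k}$. For large $k$, the restriction of $P_k$ to any branch, with coordinates $z_1,\dots,z_q$, is a nonzero polynomial divisible by $(z_1\cdots z_q)^4$. In particular, no biactive point is strictly feasible.*

By Section 3, the bound is attained for every $q$ under either alternative.

The proof studies planes through the intersection of two adjacent branches. We show that infeasible points approach this intersection from all four quadrants, which forces a zero of order four. Each branch has $q$ such intersections.

Fix $t_k\downarrow0$ with $\deg P_k\le d$. By (R3), $P_k$ does not vanish identically on any branch. Our assumptions are preserved when pairs are permuted, the members of a pair are exchanged, or signs of coordinates are changed. We may therefore concentrate on the branch $\{b=0\}$ and its coordinate $a_1$.

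For $\alpha\in\mathbb R^{q-1}$, put
$$
y(u,v):=\bigl((u,\alpha),(v,0)\bigr),\qquad\psi_k(u,v):=P_k(y(u,v)),\qquad V_k:=\{(u,v)\mid y(u,v)\notin D(t_k)\}.
$$
Call $\alpha$ *admissible* if its entries are nonzero and no $\psi_k$ vanishes identically on a coordinate axis. The remaining $\alpha$ lie in countably many proper algebraic subsets, so the admissible ones are dense. For $q=1$, the parameter $\alpha$ is absent and admissibility follows from (R3).

Fix an admissible $\alpha$. The two lines $Y:=\{y(u,v)\mid uv=0\}$ lie in $C$. By (R1), the sets $Y\cap\operatorname{bd}D(t_k)$ increase with $k$. Each consists of zeros of $P_k$ and so has at most $2d$ elements. Their union is therefore finite. Consequently, there is $\delta\in(0,1)$ such that
$$
uv=0,\quad0<|u|+|v|\le\delta\quad\Longrightarrow\quad y(u,v)\in\operatorname{int}D(t_k)\ \text{ for all }k. \tag{5}
$$

**Lemma 4.3.** *Under (A), the origin lies in the closure of $V_k\cap(0,\infty)^2$ for all large $k$.*

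*Proof.* Consider the instances on $\mathbb R^2$ with $F(u,v)=y(u,v)$. Here $X$ is the union of the axes, and $X(t_k)=\{\psi_k\le0\}$.

Write $\psi_k$ as a squarefree polynomial $\chi_k$ times a square, and put $\Gamma_k:=\{\chi_k=0\}$. Call a point of $\Gamma_k$ *regular* if $\nabla\chi_k\ne0$ there and $X(t_k)$ coincides with $\{\chi_k\le0\}$ nearby. By the facts in Section 2.1, all but finitely many points of $\Gamma_k$ are regular. Every regular point lies in the closure of $V_k$.

*Step 1: the normals approach the coordinate directions.* Suppose that, along a subsequence, regular points $x_k\in\Gamma_k\cap(0,\infty)^2$ converge to $\bar x=(\bar u,\bar v)$ and the normalized gradients of $\chi_k$ at $x_k$ converge to $\omega=(\mu,\nu)$. We claim that
$$
\mu\bar u=\nu\bar v=\mu\nu=0. \tag{6}
$$
Since $\bar x\in X$, we have $x_k\ne\bar x$, and we may assume the $x_k$ to be distinct. Put
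$$
e_k(x):=\frac{\chi_k(x)}{\|\nabla\chi_k(x_k)\|}-\omega\cdot(x-x_k).
$$
Then $e_k(x_k)=0$ and $\nabla e_k(x_k)\to0$. Choose disjoint closed discs around the $x_k$, avoiding $\bar x$, with radii $\varepsilon_k\to0$ so small that the maximum of $\|\nabla e_k\|$ on the $k$th disc tends to zero. Let $\zeta$ be a smooth function which is supported in the unit disc and equals one near the origin. Define
$$
f(x):=-\omega\cdot x-\sum_k\zeta\Bigl(\frac{x-x_k}{\varepsilon_k}\Bigr)e_k(x).
$$
The summands have disjoint supports, and their $C^1$ norms tend to zero. Thus $f$ is continuously differentiable with $\nabla f(\bar x)=-\omega$. Near $x_k$, it is a constant minus a positive multiple of $\chi_k$, so $x_k$ is a local minimizer of $\mathrm P(t_k)$. By (A), $\bar x$ is M-stationary, which is (6).

Call a regular point *flat* if $|\partial_u\chi_k|<\frac12|\partial_v\chi_k|$, and *steep* if $|\partial_v\chi_k|<\frac12|\partial_u\chi_k|$. By (6) and compactness, the following holds for large $k$. Every regular point in $(0,\delta]^2$ is flat or steep. It is flat if $u\ge\delta/2$, and steep if $v\ge\delta/2$. Also, $(s,s)\in V_k$ for all $s\in[\delta/2,\delta]$. Fix such a $k$.

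*Step 2: a parity count.* Choose $s\in(\delta/2,\delta)$ such that $\psi_k(s,0)<0$, $\psi_k(0,s)<0$, and the lines $u=s$ and $v=s$ meet $\Gamma_k$ only in regular points. The regular points in $(0,s)^2$ form a semialgebraic one-dimensional manifold. Each of its finitely many components is entirely flat or entirely steep. It is therefore the graph of a $\frac12$-Lipschitz function of $u$ or of $v$, respectively, and has two ends.

The total number of ends of flat arcs is even. We count them by location.

- *On the side $u=s$, their number is odd.* Indeed, $\chi_k(s,0)<0<\chi_k(s,s)$. All zeros in between are flat, hence simple zeros of $\chi_k(s,\cdot)$, and each contributes one end.
- *On the side $v=s$, there are none,* since all points of $\Gamma_k$ on it are steep.
- *On the axes, away from the origin, there are none,* by (5).
- *At a nonregular point $x_0\in(0,s)^2$, their number is even.* Choose $c\in(\frac12,2)$ such that the lowest homogeneous part of $\chi_k$ at $x_0$ is nonzero at $(1,c)$ and $(1,-c)$. For small $\varepsilon>0$, the product of the values of $\chi_k$ at the four corners $x_0+\varepsilon(\pm1,\pm c)$ is then positive. So $\chi_k$ has an even total number of sign changes on the two vertical sides of this rectangle. Each flat arc ending at $x_0$ crosses these sides exactly once, transversally. For small $\varepsilon$, no other part of $\Gamma_k$ meets them.

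Hence some flat arc ends at the origin. Its points lie in the open quadrant and in the closure of $V_k$, which proves the lemma. ∎

**Lemma 4.4.** *The conclusion of Lemma 4.3 also holds under (B).*

*Proof.* Consider the instance with variables $x=(u,v,z)\in\mathbb R^2\times\mathbb R^{q-1}$ and
$$
f(x)=-u-v,\qquad G(x)=(u,\alpha),\qquad H(x)=(v,z).
$$
Then $X=\{uv=0,\ z=0\}$, and MPSC-LICQ holds throughout $X$. There is no M-stationary point, because stationarity forces $\mu_1=\nu_1=1$.

Let $B$ be the closed unit ball, let $e_1,e_2$ be the first two unit vectors, and put
$$
K_k:=X(t_k)\cap B\cap\{0\le u+v\le\delta\}.
$$
These compact sets decrease to $[0,\delta]e_1\cup[0,\delta]e_2$. By (B) and compactness, the following holds for large $k$:

1. $K_k$ lies in the interior of $B$ and contains no KKT point of $\mathrm P(t_k)$.
2. MFCQ holds at all points of $K_k\setminus X$ with $u+v>0$.
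3. $K_k\cap\{u+v=\delta\}$ is covered by two disjoint open balls centered at $\delta e_1$ and $\delta e_2$.

Suppose that the conclusion fails for such a $k$. Then, for some $\varepsilon\in(0,\delta)$, the polygonal path through $\delta e_1,\varepsilon e_1,\varepsilon e_2,\delta e_2$ lies in $K:=K_k\cap\{u+v\ge\varepsilon\}$.

Points of $K\cap X$ are interior points of $X(t_k)$ by (5). No point of $K\setminus X$ is a Fritz John point. At each of the latter, Gordan's theorem gives a direction along which $u+v$ has derivative one and all active constraints have negative derivative. Such a direction also works at nearby points. A partition of unity now yields a smooth, compactly supported vector field with two properties. Near $K$, the derivative of $u+v$ along it is one. On $K\cap\operatorname{bd}X(t_k)$, every active constraint has negative derivative along it.

As $K$ lies in the interior of $B$, a trajectory starting in $K$ remains in $K$ until $u+v=\delta$. Following the flow for the time $\delta-u-v$ therefore maps $K$ continuously into $K\cap\{u+v=\delta\}$. This map fixes $\delta e_1$ and $\delta e_2$. The image of the polygonal path connects these two points, which contradicts property 3. ∎

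**Lemma 4.5.** *Under Assumption 4.1, $\psi_k$ has order at least four at the origin for all large $k$.*

*Proof.* By Lemmas 4.3 and 4.4 and changes of sign, the origin lies in the closure of the part of $V_k$ in each open quadrant. The radii of the circles about the origin which meet such a part form a semialgebraic set accumulating at zero. Hence every sufficiently small circle meets $V_k$ in all four open quadrants.

By admissibility, all components of $\Psi_{t_k}\circ y$ are negative at the four points where a small circle meets the axes. On each quarter circle, some component is thus negative at both ends and positive in between. So $\psi_k$ has at least eight zeros on every small circle.

Let $e$ be the order of $\psi_k$ at the origin. As $\varepsilon\downarrow0$, the functions
$$
\vartheta\mapsto\varepsilon^{-e}\psi_k(\varepsilon\cos\vartheta,\varepsilon\sin\vartheta)
$$
converge locally uniformly on $\mathbb C$ to a nonzero trigonometric polynomial of degree at most $e$. The limit has at most $2e$ zeros per period, counted with multiplicity. Hurwitz's theorem gives $8\le2e$. ∎

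*Proof of Theorem 4.2.* The admissible points are dense, and the polynomials in $\alpha$ of degree at most $d$ form a finite-dimensional space. We can therefore choose finitely many admissible points such that only the zero polynomial of this space vanishes at all of them.

For large $k$, Lemma 4.5 applies to all these points at once. The coefficients of $a_1^0,\dots,a_1^3$ in $P_k(a,0)$ vanish at each of them, and hence identically. So $a_1^4$ divides $P_k(a,0)$.

The same argument applies to every coordinate of every branch. Together with (R3), this proves the second assertion, and it gives $\deg\Psi_{t_k}\ge4q$ for large $k$. In particular, there is no sequence $t_k\downarrow0$ with $\deg\Psi_{t_k}<4q$, which is the first assertion. ∎

## 5 Remarks on other relaxation schemes

### 5.1 An aggregated scheme of Scholtes type

The degree need not grow with $q$ if W-stationarity is enough.

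**Proposition 5.1.** *Consider the quartic scheme $\Psi_t:=E_1-t$, and let MPSC-MFCQ hold at $\bar x\in X$. If $\bar x$ is a limit of KKT points, then it is W-stationary. Moreover, for all small $t$, MFCQ holds at all feasible points of $\mathrm P(t)$ in a fixed neighborhood of $\bar x$.*

*Proof.* At a zero of $\Psi_t$, the gradient $w=\sum_l2\pi_l\nabla\pi_l$ is nonzero. The unit vector $(\mu,\nu):=w/\|w\|$ satisfies
$$
0\le\mu_la_l=\nu_lb_l\le\min(|a_l|,|b_l|).
$$
Its accumulation points as $y\to\bar y\in C$ therefore lie in $\mathcal N_W(\bar y)$. Now argue as in Theorem 3.2, using the second version of Lemma 2.2. ∎

### 5.2 A smooth scheme which is strict on the whole feasible set

The schemes of Section 3 are active at every biactive point. This is not forced by the use of a single inequality. Put
$$
L_t(y):=\sum_l\min(a_l^2-t,\,b_l^2)-t,\qquad\sigma_l:=a_l^2-t-b_l^2 .
$$
Let $\gamma(s):=\exp(-1/s^2)$ for $s\neq0$, and $\gamma(0):=0$. Every closed set is the zero set of a nonnegative $C^\infty$ function. Hence there are nonnegative $C^\infty$ functions $\omega_t^\pm$ which are positive exactly where $\pm L_t>0$. Define
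$$
\Psi_t:=L_t\prod_l\gamma(\sigma_l)+\omega_t^+-\omega_t^- . \tag{7}
$$

**Proposition 5.2.** *Formula (7) defines a $C^\infty$ scheme with one inequality, and $\Psi_t<0$ on $C$. Limits of KKT points which satisfy MPSC-NNAMCQ are M-stationary. Under MPSC-LICQ, the conclusion of Theorem 3.5 holds.*

*Proof.* The function $L_t$ is a polynomial minus $\frac12\sum_l|\sigma_l|$, and $|s|\gamma(s)$ is smooth. So $\Psi_t$ is smooth, and it has the sign of $L_t$. The function $L_t$ decreases in $t$, is at most $-t$ on $C$, and has a positive limit outside $C$ as $t\downarrow0$. This gives (R1)–(R3).

We have $L_t=\min_{I\subset\mathcal Q}L_{t,I}$, where
$$
L_{t,I}(y):=\sum_{l\in I}(a_l^2-t)+\sum_{l\notin I}b_l^2-t .
$$
If $L_{t,I}(y)=0$, then $\nabla L_{t,I}(y)\ne0$, and each coordinate occurring in $L_{t,I}$ has square at most $(q+1)t$. For $y=F(x)$ with $x$ near $\bar x$ and $t$ small, the corresponding components of $F$ therefore vanish at $\bar x$. In particular, $\nabla L_{t,I}(y)\in\mathcal N_M(F(\bar x))$.

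At a zero of $\Psi_t$, its gradient is a positive multiple of $\nabla L_{t,I}$ if the minimizing set $I$ is unique, and is zero otherwise. Lemma 2.2 now gives M-stationarity.

Suppose that MPSC-LICQ holds at $\bar x$, and let $x$ be a nearby feasible point for small $t$. If the relaxed constraint is inactive or $I$ is unique, then LICQ holds at $x$. Otherwise, $\sigma_l=0$ for some $l$. Then $G_l(x)\ne0$, and there are minimizing sets $I\ni l$ and $I\setminus\{l\}$. Each defines a subset of $X(t)$ which satisfies LICQ at $x$. A vector in the polar of the tangent cone to $X(t)$ thus has two representations
$$
g'^\top\lambda+h'^\top\rho+\theta F'^\top\nabla L_{t,I}=g'^\top\tilde\lambda+h'^\top\tilde\rho+\tilde\theta F'^\top\nabla L_{t,I\setminus\{l\}},
$$
where $\lambda,\tilde\lambda\ge0$ are supported on the active indices. Comparing the coefficients of $\nabla G_l(x)$ gives $\theta=0$. The vector therefore lies in the polar of the linearization cone. ∎

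### 5.3 The scheme of Kadrani, Dussault, and Benchakroun

The surrogate problem in [6, Section 4.3] requires the four functions
$$
(G_l-t)(H_l-t),\quad-(G_l+t)(H_l-t),\quad(G_l+t)(H_l+t),\quad-(G_l-t)(H_l+t)
$$
to be nonpositive. Their sum is $4t^2$. The problem is therefore infeasible for $t>0$, and [6, Conjectures 4.5 and 4.6] are vacuous as printed.

The text there describes four pieces which barely touch. One obtains such a set by imposing each inequality only in its own quadrant. This amounts to
$$
\bigl(G_l(x)^2-t^2\bigr)\bigl(H_l(x)^2-t^2\bigr)\le0\qquad(l\in\mathcal Q). \tag{8}
$$
System (8) excludes the biactive points, so it is not a scheme in the sense of Definition 2.3. Both conjectures hold for it, the first under a weaker condition than the proposed MPSC-MFCQ. The arguments parallel those for complementarity constraints in [4, 5].

**Proposition 5.3.** *Replace the switching constraints by (8). Limits of KKT points which satisfy MPSC-NNAMCQ are M-stationary. Under MPSC-LICQ, the conclusion of Theorem 3.5 holds.*

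*Proof.* Limits are feasible because (8) implies $\min(|G_l|,|H_l|)\le t$. At a zero of $(a^2-t^2)(b^2-t^2)$, the partial derivative in $a$ can be nonzero only if $|a|=t$, and the partial derivative in $b$ then vanishes. The same holds with $a$ and $b$ exchanged. The resulting multipliers $\eta^k$ thus lie in $\mathcal N_M(F(\bar x))$ for large $k$, and Lemma 2.2 applies.

Now let MPSC-LICQ hold at $\bar x$, and let $x$ be a nearby feasible point for small $t>0$. The active $g_i$, all $h_j$, and the components of $F$ with absolute value $t$ at $x$ are part of a local coordinate system. In these coordinates, the feasible set is locally a product of points, lines, half-lines, and pairs of opposite quadrants. There is one such pair for each $l$ with $|G_l(x)|=|H_l(x)|=t$. The gradient of that constraint vanishes, and the convex hull of the two quadrants is the plane. All other factors agree with their linearizations. The linearization cone is therefore the convex hull of the tangent cone, which gives GCQ. ∎

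## 6 Final remarks

The guarantees which [6] obtains with $4q$ inequalities can be obtained with one. For polynomial schemes under Assumption 4.1, the cost of M-stationarity appears in the degree. The least possible value is exactly $4q$, whereas degree four is enough for W-stationarity. We make no claim about numerical performance; the product in (1) may be badly scaled when $q$ is large.

Two questions remain open. First, suppose that a single inequality must satisfy Assumption 4.1 and also the conclusion of Theorem 3.5. Its least degree is $4q$ for $q\le2$, but for $q\ge3$ we only know that it lies between $4q$ and $8q-8$. Second, Theorem 4.2 does not cover schemes for which only the conclusions of [6, Theorems 3.6 and 3.8] are assumed. We do not know whether their degree must grow with $q$.
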